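# Timely Persuasion with Opposing Senders: What Changes When the Receiver Learns from Silence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders with opposite preferences can influence an estimate of a binary continuous-time Markov chain by choosing when to send truthful reports. Gundogan and Bastopcu solved this game for constant reporting rates, one order of commitment, and a receiver that either holds the last report or ignores all reports. We remove these three restrictions. The rates are public and may adapt to past reports and to the receiver's belief, and the receiver is Bayesian, with an explicit tie-breaking rule. For all positive budgets, we construct a saddle point described by four belief thresholds, so the senders' equilibrium payoffs do not depend on who commits first. Permanent silence is never optimal for the sender favored by the prior. We determine when our equilibrium reproduces the intervention outcome of the restricted game, and we find the sharp boundary of this regime as both budgets grow. In our equilibrium the receiver always gains over its default utility, whereas a single sender with a large budget leaves it no gain. When the total budget is small, competition can hurt the receiver.

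## I. Introduction

A receiver that knows how often each state is reported learns something even when no report arrives. If bad news is reported promptly, silence is good news. A sender can therefore persuade by reporting the state it dislikes, and an opponent can undo this inference by reporting the other state. Two questions follow: how do opposing senders time their reports for such a receiver, and does the receiver gain from their competition?

Our starting point is the game of Gundogan and Bastopcu [1], which builds on their single-sender model [2]. Sender 1 wants the estimate to be 1. Sender 2 wants it to be 0, the estimate favored by the prior. Sender 2 commits first, both choose constant state-dependent rates, and the receiver chooses between a zero-order-hold (ZOH) estimator and the constant estimate 0. Theorem 1 of [1] shows that sender 1 earns nothing below a minimum budget. Above it, sender 2 either stays silent or spends its whole budget on state-0 reports, according to two budget thresholds. Only the latter *intervention outcome* benefits the receiver. Other commitment orders and receivers that learn from silence are left open in [1], and the latter question is also raised for one sender in [2, Remark 1].

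We keep the source, utilities, and budget sets of [1]. We let the rates adapt to the public history, let the receiver act optimally on its posterior at every instant, and allow any order of commitment.

In remote estimation, estimators that improve on ZOH have been studied with nonstrategic sampling [3]. In Bayesian persuasion [4], a single sender with unrestricted signals about a Markov state is treated in [5]–[7]. The idea of holding the belief at the receiver's threshold by revealing the unfavorable state comes from that literature. The trade-off between the two kinds of conclusive Poisson news under a rate budget is due to Che and Mierendorff [8], and it is used by Che, Kim, and Mierendorff [9] for one sender and a fixed state. Both ideas appear in our equilibrium.

Competition over information about a fixed state has been studied with static signals [10], [11], with repeated disclosure [12], and with continuous noisy signals [13], [14]. Here the state keeps changing and both senders are rate limited, so each must keep counteracting the other.

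Theorem 1 answers the first question for all positive budgets. It gives a threshold equilibrium and its value in terms of at most two scalar equations. The zero-payoff and silence regimes of [1] both disappear. Theorem 2 determines when this equilibrium reproduces the intervention outcome. As both budgets grow, it does so until the larger budget exceeds the smaller by a logarithmic factor, whose constant we compute. Theorem 3 answers the second question. Relative to a single sender with the same total budget, every division into two positive budgets helps the receiver when the total is large, while some divisions hurt it when the total is small.

The senders' payoffs are the same in all equilibria. We do not claim that the equilibrium policies are unique, and our statements about the receiver under competition concern the equilibrium that we construct.

## II. System Model and Problem Formulation

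The source $x(t)\in\{0,1\}$ moves from 0 to 1 at rate $\lambda>0$ and from 1 to 0 at rate $\mu>0$. Let $\rho=\lambda+\mu$, $\pi_1=\lambda/\rho$, and $\pi_0=\mu/\rho$. The initial state is known and is treated as a report at time 0.

The receiver earns $q$ per unit time for a correct estimate $\hat x=0$ and $1-q$ for a correct estimate $\hat x=1$. As in [1], we assume $\pi_1<q<1$, so its default utility is $q\pi_0$. Sender 1 earns $\hat x$ and sender 2 earns $1-\hat x$.

Sender $j$ reports the current state with intensity $s_j(t)$ in state 1 and $c_j(t)$ in state 0, where
$$
(s_j(t),c_j(t))\in\mathcal B_j=\{(s,c)\in\mathbb R_{\ge0}^2:s+c\le R_j\}.
$$
A *play* is a pair of such rate processes that are predictable with respect to the report history. The current rates are public. We write $s=s_1+s_2$ and $c=c_1+c_2$.

### A. Beliefs and Average Utilities

Let $p(t)$ be the posterior probability of state 1, and define
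$$
f(p)=\lambda-\rho p,\qquad d(p)=\frac{\mu}{1-p}-\frac{\lambda}{p}=-\frac{f(p)}{p(1-p)}.
$$
The function $d$ increases from $-\infty$ to $\infty$ and vanishes at $\pi_1$. By the standard point-process filter [15], the belief jumps to 1 with intensity $sp$ and to 0 with intensity $c(1-p)$. Between reports,
$$
\dot p=f(p)+(c-s)p(1-p)=p(1-p)\bigl(c-s-d(p)\bigr). \tag{1}
$$

The receiver estimates 1 if $p>q$ and 0 if $p<q$. By (1), sender 1 can keep the belief from drifting below $q$ against every action of sender 2 exactly when
$$
\Delta:=R_1-R_2-d(q)\ge0 .
$$
At $p=q$ the receiver is indifferent. We let it estimate 1 there if $\Delta\ge0$ and 0 if $\Delta<0$. Remark 1 shows that always favoring sender 1 gives the same value.

Define
$$
J_1=\liminf_{T\to\infty}\frac1T\,\mathbb E\!\int_0^T\hat x\,dt,\qquad
G=\liminf_{T\to\infty}\frac1T\,\mathbb E\!\int_0^T(p-q)^+dt,
$$
and $J_2=1-J_1$. Since $\max\{q(1-p),(1-q)p\}=q(1-p)+(p-q)^+$, the receiver's utility is $J_R=q\pi_0+G$.

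For comparison, the intervention outcome $\mathcal O_{\rm i}$ of [1] has constant rates $(s,c)=(R_1,R_2)$ and a ZOH receiver. With $c_{\min}=q\,d(q)$, its payoffs are
$$
J_1^{\rm i}=\frac{\lambda R_1(\rho+R_2)}{\rho(\lambda R_1+\mu R_2+R_1R_2)},\qquad
G^{\rm i}=\frac{(1-q)\lambda R_1(R_2-c_{\min})}{\rho(\lambda R_1+\mu R_2+R_1R_2)}. \tag{2}
$$

### B. Game Formulation

A *rule* for sender $j$ assigns a nonempty closed convex subset of $\mathcal B_j$ to each time, report history, and current belief. It is measurable, and it is upper semicontinuous in the belief. Set values allow intermediate rates at a threshold.

A *policy* consists of two rules and a closed, possibly empty, set of beliefs. After each report, the sender uses the first rule until the belief lies in this set, and then the second rule until the next report. Every predictable rate process is a policy. In particular, the constant policies of [1] are included.

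A play *conforms* to a policy if, almost surely, the sender's rates lie in the prescribed set at almost all times. Any two policies admit a conforming play. Between reports, it is obtained by joining at most three solutions of differential inclusions with bounded, convex, upper semicontinuous right-hand sides [16]. Our bounds hold for all conforming plays, so the selection among them is immaterial.

**Definition 1.** Policies $(\Gamma_1^*,\Gamma_2^*)$ form a *saddle point with value $v$* if $J_1\ge v$ in every play conforming to $\Gamma_1^*$, and $J_1\le v$ in every play conforming to $\Gamma_2^*$.

A saddle point is a Nash equilibrium under simultaneous commitment. It is also a Stackelberg outcome with either leader, because the follower can answer any other commitment with its own saddle policy. In all three games, every equilibrium gives the senders $(v,1-v)$.

## III. Equilibrium Characterization

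We first reduce the saddle-point property to an equation for a relative value function. We then solve this equation above $q$, and use symmetry to complete the solution.

### A. The Optimality Equation

Given a constant $K$ and a function $V$, put
$$
a_0=pV'-V,\qquad a_1=K-V-(1-p)V',\qquad A_0=(1-p)a_0,\qquad A_1=pa_1 .
$$
Here $A_i$ is the marginal value of state-$i$ reports to sender 1. We will use the identities
$$
a_0'=pV'',\quad a_1'=-(1-p)V'',\quad V'=K+a_0-a_1,\quad A_0+A_1=pK-V. \tag{3}
$$
Define
$$
\mathcal L_{s,c}V=fV'+sA_1+cA_0=\dot p\,V'+sp(K-V)-c(1-p)V .
$$

**Lemma 1.** Let $V$ be continuous and piecewise $C^1$ on $[0,1]$, with $V(0)=0$ and $V(1)=K$. In every play, $\mathbb E\int_0^T\mathcal L_{s,c}V\,dt$ is bounded uniformly in $T$. Either one-sided derivative may be used at a kink. The conclusion still holds if $V$ is replaced, from a stopping time until the next report, by a fixed affine function that agrees with $V$ at the current belief, with $K$ unchanged.

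*Proof.* The process $V(p(t))$ is bounded and is absolutely continuous between reports. It jumps to $K$ with intensity $sp$ and to 0 with intensity $c(1-p)$. The expected integral is therefore its expected increment. On any level set of $p(t)$ we have $\dot p=0$ almost everywhere, so the derivative used at a kink is irrelevant. The replacement introduces no further jump. ∎

For $\gamma>0$, let $r=1$ when $\hat x=1$ and $r=-\gamma$ when $\hat x=0$. The long-run average of $r$ is $(1+\gamma)J_1-\gamma$. We seek $\gamma$ and $V$ such that
$$
r+fV'+R_1\max\{0,A_0,A_1\}+R_2\min\{0,A_0,A_1\}=0. \tag{4}
$$
If sender 1 attains the maximum in (4), then $r+\mathcal L_{s,c}V\ge0$ whatever sender 2 does. If sender 2 attains the minimum, the reverse inequality holds. Lemma 1 then identifies the value as $\gamma/(1+\gamma)$.

### B. The Solution Above the Receiver's Threshold

In this subsection $q\in(0,1)$ is arbitrary. The sender that prefers estimate 0 has budget $R>0$, its opponent has budget $N\ge0$, and we assume
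$$
d(q)+R-N>0. \tag{5}
$$
Let $m=\rho/(\mu R)$, $L(p)=m+p/\mu$, and $\ell(p)=p/(1-p)$. Define $\bar p$ by $d(\bar p)=R$, and for $p>\bar p$ let
$$
S(p)=\exp\Bigl(-\int_p^1\frac{R\,du}{u\,(d(u)-R)}\Bigr).
$$
The integrand is decreasing and $1-e^{-z}<z$ for $z>0$. Hence
$$
\ell\,(1-S)(d-R)<R\qquad\text{on }(\bar p,1). \tag{6}
$$
Set $\kappa(b)=0$ for $b\le\bar p$, set $\kappa(1)=m$, and for $\bar p<b<1$ set
$$
\kappa(b)=\frac{m\,S\,(d-R)}{d+R-\ell(1-S)(d-R)}\bigg|_{p=b}. \tag{7}
$$

We consider a curve of parameters $(b,\kappa)$. First, $b$ increases from $\min\{q,\bar p\}$ to 1 with $\kappa=\kappa(b)$. Then $b=1$ and $\kappa$ increases from $m$ to $L(1)$. For each point of the curve, let
$$
K=L(1)-\kappa,\qquad V=L-\kappa/S\quad\text{on }[b,1],
$$
where $V=L$ if $\kappa=0$. If $b>q$, extend $V$ continuously to $[q,b]$ by solving
$$
1+fV'+RA_1+NA_0^+=0 \tag{8}
$$
backward from $b$. We call $V$ a *candidate*.

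**Lemma 2.** Each candidate is well defined and satisfies $V(1)=K$ and $V'\ge1/\mu$. It is $C^1$, except possibly at $b$ when $\kappa=0$. The numbers $K$ and $V(q)$ vary continuously along the curve, and $K>0$ except at its end. There is $e\in[q,\max\{b,q\}]$ such that
$$
A_1<0<A_0\ \text{ on }(q,e),\qquad A_1\le A_0<0\ \text{ on }(e,b),\qquad A_0<A_1\le0\ \text{ on }(b,1). \tag{9}
$$
On $(q,1)\setminus\{b\}$,
$$
1+fV'+N\max\{0,A_0,A_1\}+R\min\{0,A_0,A_1\}=0. \tag{10}
$$
Moreover, $a_0$ is strictly decreasing on $[q,b)$, and $\min\{A_0,A_1\}$ is bounded away from zero on $[q,1-\delta]$ for each $\delta>0$. If $\kappa=0$, $b>q$, and $d(b)>0$, then $e<b$.

*Proof.* Write $V=L-\kappa-Y$ and $y=-pY'$. Then $a_0=Y+y+\kappa-m$ and $a_1=Y-y/\ell$. Since $1+f/\mu=Rm(1-p)$,
$$
H_{s,c}:=\frac{1+\mathcal L_{s,c}V}{1-p}=Rm+s\ell Y+c(Y+\kappa-m)-(d+s-c)\,y. \tag{11}
$$
Thus $H_{0,R}$ and $H_{R,0}$ vanish when $y$ equals, respectively,
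$$
y_0=\frac{R(Y+\kappa)}{d-R},\qquad y_1=\frac{R(m+\ell Y)}{d+R}.
$$

*Step 1: Existence and continuity.* On $[b,1]$ we have $Y=\kappa(1/S-1)$, with $Y=0$ if $\kappa=0$. There $Y,y\ge0$ and $H_{0,R}=0$.

Equation (8) says $\max\{H_{R,0},H_{R,N}\}=0$. By (5), it is equivalent to
$$
-pY'=\max_{c\in\{0,N\}}\frac{R(m+\ell Y)+c(Y+\kappa-m)}{d+R-c}. \tag{12}
$$
Multiplying each numerator and denominator by $1-p$ shows that the right side is continuous up to $p=1$ and uniformly Lipschitz in $Y$. Hence the solution exists, is unique, and depends continuously on $(b,\kappa,Y(b))$. Since $y\ge y_1$, backward integration gives $Y,y\ge0$. Therefore $V'\ge1/\mu$.

By (6), the denominator in (7) lies between $d$ and $d+R$. It follows that $0\le\kappa(b)\le m$ and that $\kappa(b)$ is continuous. It also follows that $Y(b)=\kappa(1-S)/S$ tends to 0 as $b\downarrow\bar p$ and as $b\uparrow1$. This proves the claims about $K$ and $V(q)$.

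*Step 2: The junction at $b$.* Suppose $\kappa>0$ and $b<1$. On $[b,1)$ we have $y=y_0$, so (6) gives
$$
a_1=(Y+\kappa)\Bigl(1-S-\frac{R}{\ell(d-R)}\Bigr)<0 .
$$
Equation (7) says precisely that $y_0=y_1$ at $b$. With this slope, $H_{0,R}=H_{R,0}=0$, so $A_0=A_1<0$. The same slope therefore solves (8), and $V$ is $C^1$ at $b$.

If $\kappa=0$, then $a_1=0$ and $a_0=-m$ on $(b,1)$. When also $b>q$, we have $a_1(b-)=-y/\ell<0$. If in addition $d(b)>0$, the slope $y_1=Rm/(d+R)$ gives $a_0<0$ and hence solves (8), so $a_0(b-)<0$.

If $b=1$, then $a_1(1)=0$ and $a_0(1)=\kappa-m\ge0$.

*Step 3: Concavity on $[q,b)$.* By (12), $V'$ is Lipschitz on this interval. Let $c=N\mathbf 1_{\{a_0>0\}}$. Differentiating (8) gives, almost everywhere,
$$
(d+R-c)\,p(1-p)V''=-\rho V'+Ra_1-Na_0^+ . \tag{13}
$$
The right side is negative whenever $a_1<m$, and then $a_1'>0$ by (3). Since $a_1(b-)\le0$, moving left from $b$ shows that $a_1<0$ and $V''<0$ throughout. By (3), $a_0$ is strictly decreasing. Let $e$ separate the interval on which $a_0>0$ from the one on which $a_0<0$. If $b\le q$, let $e=q$.

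*Step 4: Comparison of $A_0$ and $A_1$.* The difference $A_0-A_1$ has the sign of $H_{0,R}-H_{R,0}$. For $p\in(e,b)$ with $p\le\bar p$,
$$
H_{R,0}=0\le R(Y+\kappa)+(R-d)y=H_{0,R}.
$$
This settles the case $\kappa=0$. If $b=1$, then $e=1$ and there is nothing to prove.

It remains to treat $\bar p<b<1$. On $(\max\{e,\bar p\},1)$, the slope $y$ equals $y_0$ or $y_1$, so $A_0-A_1$ has the sign of $h=\log(y_0/y_1)$. At a zero of $h$ we have $y=y_0=y_1$. Using $Y'=-y/p$ and $(\ell Y)'\ge-y/(1-p)$, we obtain there
$$
\begin{aligned}
h'&=\frac{Y'}{Y+\kappa}-\frac{(\ell Y)'}{m+\ell Y}-\frac{2Rd'}{d^2-R^2}\\
&\le\frac{R}{d^2-R^2}\Bigl(-\frac{d+R}{p}+\frac{d-R}{1-p}-2d'\Bigr)<0,
\end{aligned}
$$
because $d'>\mu/(1-p)^2>d/(1-p)$. Thus $b$ is the only zero of $h$, with $h>0$ to its left and $h<0$ to its right.

This proves (9). Equation (10) follows from (8), (9), and $H_{0,R}=0$ on $(b,1)$. The remaining claims follow from Steps 2 and 3. ∎

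The next lemma selects a candidate by a boundary condition at $q$. Derivatives at $q$ are taken from the right.

**Lemma 3.**

(a) For each $\eta\in(0,q)$, some candidate satisfies $V(q)=\eta K$. Every such candidate has $K>0$ and $q<e\le b$.

(b) If $N=0$ and $d(q)>0$, some candidate satisfies
$$
\Psi:=1+Rq\bigl(K-V(q)\bigr)-\bigl(R+d(q)\bigr)(1-q)V(q)=0. \tag{14}
$$
Every such candidate has $K>0$, $e=q<b$, $A_0(q)=0$, and $qK<V(q)<K$.

The first solution along the curve has $\kappa=0$ if and only if $\bar p>q$ and the candidate $(\bar p,0)$ satisfies $V(q)\le\eta K$ in (a), or $\Psi\ge0$ in (b).

*Proof.* (a) At the start of the curve, $V(q)=L(q)>\eta L(1)=\eta K$. At its end, $K=0$ and $V(q)<0$. By continuity there is a solution, and no solution lies at the end. At a solution, (3) gives $A_0+A_1=(q-\eta)K>0$ at $q$. Since $A_1\le0$, we have $A_0(q)>0$, so $q<e\le b$.

(b) Note that $\Psi=1+\mathcal L_{R,R+d(q)}V(q)$. If $b\le q$, as at the start of the curve, then $\Psi=RA_1+d(q)A_0<0$. If $b>q$, then (8) gives $\Psi=(R+d(q))A_0(q)$, which is positive at the end of the curve. Hence a solution exists, and every solution has $K>0$, $b>q$, and $A_0(q)=0$. Then $e=q$ and $V(q)-qK=-A_1(q)>0$. Also $V(q)<K$, since $V$ is increasing.

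On the part of the curve where $\kappa=0$, the number $K$ is constant. By comparison of solutions of (12), $V(q)$ decreases with $b$ there. This gives the last statement. ∎

We always select the first solution along the curve.

### C. The Equilibrium Policies

We now return to $q>\pi_1$ and define thresholds $0\le\theta_1\le\theta_2\le q\le\theta_3\le\theta_4\le1$.

*Above $q$.* If $\Delta<0$, apply Lemma 3(a) with $(R,N)=(R_2,R_1)$ and $\eta=qR_1/(\rho+R_1)$. If $\Delta\ge0$, apply Lemma 3(b) with $(R,N)=(R_2,0)$. In both cases (5) holds. This defines $\kappa$, $K$, and $V$ on $[q,1]$. Set $\theta_3=e$ and $\theta_4=b$.

*Below $q$.* If $\Delta>0$, apply Lemma 3(a) to the *mirrored problem*, whose data are
$$
(\tilde\lambda,\tilde\mu,\tilde q)=(\mu,\lambda,1-q),\qquad(R,N)=(R_1,R_2),\qquad\tilde\eta=1-V(q)/K .
$$
Here $\tilde d(1-p)=-d(p)$, so (5) reads $\Delta>0$. Lemma 3(b) gives $0<\tilde\eta<\tilde q$. We mark the resulting quantities with tildes and set $\theta_1=1-\tilde b$ and $\theta_2=1-\tilde e$.

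If $\Delta\le0$, set $\tilde\kappa=0$. In this case set $\theta_1=\theta_2=q$ when $\Delta<0$, and $\theta_1=\theta_2=\pi_1$ when $\Delta=0$. In all cases,
$$
K=\frac{\rho+R_2}{\mu R_2}-\kappa>0,\qquad \tilde K:=\frac{\rho+R_1}{\lambda R_1}-\tilde\kappa>0 .
$$

The policies $\Gamma_1^*$ and $\Gamma_2^*$ use the following rates.

| Belief | Sender 1: $(s_1,c_1)$ | Sender 2: $(s_2,c_2)$ |
|---|---|---|
| $p<\theta_1$ | $(R_1,0)$ | $(0,0)$ |
| $\theta_1<p<\theta_2$ | $(0,R_1)$ | $(0,0)$ |
| $\theta_2<p<\theta_3$ | $(0,R_1)$ | $(R_2,0)$ |
| $\theta_3<p<\theta_4$ | $(0,0)$ | $(R_2,0)$ |
| $p>\theta_4$ | $(0,0)$ | $(0,R_2)$ |

At a threshold, a sender may use any convex combination of its rates on the two sides. In addition, each policy may *lock*:

- If $\tilde\kappa=0$, then once $p\le\theta_1$, sender 1 uses $(R_1,0)$ until the next report.
- If $\kappa=0$, then once $p\ge\theta_4$, sender 2 uses $(0,R_2)$ until the next report.

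In the middle row, each sender reports only the state it dislikes, so that silence works in its favor.

**Theorem 1.** Let $\lambda,\mu,R_1,R_2>0$ and $\pi_1<q<1$. In the game of Section II, $(\Gamma_1^*,\Gamma_2^*)$ is a saddle point with value
$$
v=\frac{K}{K+\tilde K}\in(0,1). \tag{15}
$$
The equilibrium sender payoffs are therefore $(v,1-v)$ under either order of commitment and under simultaneous commitment. Against a permanently silent sender 2, the policy $\Gamma_1^*$ earns strictly more than $v$. Thus permanent silence is never an equilibrium policy for sender 2.

*Proof.* Let $\gamma=K/\tilde K$, so that $v=\gamma/(1+\gamma)$.

*Step 1: Two affine functions.* If $\tilde\kappa=0$, let $L_0(p)=\gamma p/\lambda$ and $\alpha=K-\gamma/\lambda=\gamma\rho/(\lambda R_1)>0$. Direct substitution gives
$$
-\gamma+\mathcal L_{s,c}L_0=\alpha p\,(s-R_1). \tag{16}
$$
If $\kappa=0$, then (11) gives
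$$
1+\mathcal L_{s,c}L=m(1-p)(R_2-c). \tag{17}
$$
Since $-\gamma\le r\le1$, a locked sender 1 ensures $r+\mathcal L_{s,c}L_0\ge0$ at every belief. Likewise, a locked sender 2 ensures $r+\mathcal L_{s,c}L\le0$.

*Step 2: The function $V$ when $\Delta\ne0$.* Above $q$, (10) gives (4). When $\Delta\ge0$, this uses $A_0,A_1\le0$, which makes the value of $N$ irrelevant.

If $\Delta<0$, set $V=L_0$ on $[0,q]$. The choice of $\eta$ makes $V$ continuous. Below $q$ we have $A_0=0<A_1$, so (16) gives (4).

If $\Delta>0$, set $V(p)=K-\gamma\tilde V(1-p)$ on $[0,q]$. Then $V(0)=0$, and the choice of $\tilde\eta$ makes $V$ continuous at $q$. We have
$$
A_0(p)=-\gamma\tilde A_1(1-p),\quad A_1(p)=-\gamma\tilde A_0(1-p),\quad (fV')(p)=-\gamma(\tilde f\tilde V')(1-p).
$$
Multiplying the mirrored equation (10) by $-\gamma$ gives (4). If $\tilde\kappa=0$, then $V=L_0$ on $[0,\theta_1]$.

By (9) and its mirror image, the tabulated rates attain the maximum and minimum in (4) at every $p\ne q$ where $V$ is $C^1$. At a threshold of this kind, both adjacent rates are optimal, and so are their convex combinations. The belief spends zero time at 0 and at 1, because the drift there is nonzero.

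*Step 3: The remaining beliefs.* We check the required inequality for each sender while it is unlocked.

- *At $q$, when $\Delta\ge0$.* Here $r=1$. With the right derivative, $A_0=0>A_1$. Sender 1 uses a rate in $\{0\}\times[0,R_1]$ and sender 2 uses $(R_2,0)$. Both are optimal in (4).
- *At $\theta_4$, when $\kappa=0$.* Sender 2 is locked. Since $d(\theta_4)>0$, Lemma 2 gives $\theta_3<\theta_4$. Sender 1 is therefore silent, which is optimal with the right derivative.
- *At $\theta_1$, when $\tilde\kappa=0$.* Sender 1 is locked, and $r=-\gamma$. By (16), sender 2 only needs $s\le R_1$. If $\theta_1<\theta_2$, it is silent and this holds. If $\theta_1=\theta_2$, then $d(\theta_1)\ge0$, by definition when $\Delta\le0$ and by Lemma 2 when $\Delta>0$. At almost all times spent at $\theta_1$ we have $\dot p=0$ and $c_2=0$. Hence $s=c_1-d(\theta_1)\le R_1$.

Now let $\Delta\ne0$, and consider a play conforming to $\Gamma_1^*$. Apply Lemma 1 to $V$, replacing it by $L_0$ while sender 1 is locked. The integrand $r+\mathcal L_{s,c}V$ is nonnegative, so $\mathbb E\int_0^Tr\,dt$ is bounded below and $J_1\ge v$. For a play conforming to $\Gamma_2^*$, replace $V$ by $L$ while sender 2 is locked. The same argument gives $J_1\le v$.

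*Step 4: The case $\Delta=0$.* Under $\Gamma_1^*$, sender 1 locks immediately after a state-0 report. After a state-1 report, the belief cannot drift below $q$, because on $(\pi_1,q)$ we have $c-s\ge R_1-R_2=d(q)>d(p)$. The preceding argument thus uses only $L_0$ and the restriction of $V$ to $[q,1]$. It gives $J_1\ge v$.

For $\Gamma_2^*$, set $V=L_0$ on $[0,\pi_1]$. On $[\pi_1,q)$, let $V$ follow the line through $(\pi_1,L_0(\pi_1))$ and $(1,K)$. On $(\pi_1,q)$ we have $V'=\gamma/\lambda+\alpha/\pi_0$, $a_1=0$, and $a_0=\alpha\pi_1/\pi_0$. While sender 2 is unlocked there, $c\le R_1$, so
$$
r+\mathcal L_{s,c}V=-\alpha R_1p+\frac{\alpha f}{\pi_0}+\alpha c\,\pi_1\frac{1-p}{\pi_0}\le0 .
$$
On this interval we also have $\dot p\le p(1-p)(d(q)-d(p))$. This bound is Lipschitz and vanishes at $q$, so the belief cannot drift up to $q$ from below. Finally, $V(q-)\le qK<V(q)$. Any additional jump of $V(p(t))$ is therefore downward. The proof of Lemma 1 then shows that $\mathbb E\int_0^T\mathcal L_{s,c}V\,dt$ is bounded below, and $J_1\le v$ follows.

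*Step 5: Silence.* Let sender 2 be permanently silent against $\Gamma_1^*$. By (1), $\hat x=0$ whenever sender 1 is locked. When $\hat x=1$, (4) gives
$$
r+\mathcal L_{s,c}V=-R_2\min\{A_0,A_1\}.
$$
By Lemma 2, this is bounded below by a positive constant on $[q,1-\delta]$. For small $\delta$, the belief enters $(1-\delta,1]$ only through a report, and then drifts out within time $2\delta/\mu$. It therefore spends a long-run fraction at least $v-2\delta R_1/\mu$ of the time with $\hat x=1$ and $p\le1-\delta$. This fraction is positive for small $\delta$, so Lemma 1 gives $J_1>v$. ∎

**Remark 1.** The value is unchanged if ties always favor sender 1. Only the case $\Delta<0$ is affected, and there $\Gamma_1^*$ still guarantees $v$. Sender 2 can use the policy constructed for a slightly smaller threshold $q'$, which bounds the fraction of time with $p>q'$ by $v(q')$. As $q'\uparrow q$, every limit of the corresponding parameters $(b,\kappa)$ solves Lemma 3(a) for $q$. The proof above applies to any such solution, so $v(q')\to v(q)$. Sender 2 can thus guarantee $v+\varepsilon$ for every $\varepsilon>0$.

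### D. Recovering the Intervention Outcome

Define $\underline p<\pi_1$ by $d(\underline p)=-R_1$. Substituting the tabulated rates into (1) determines the equilibrium play between reports.

*After a state-1 report.* If $\kappa=0$, then $q<\theta_4\le\bar p$, and the belief decreases toward $\bar p$ under $(s,c)=(0,R_2)$. If $\kappa>0$, then $\theta_4>\bar p$, and the belief reaches $q$ in finite time. For $\Delta\ge0$, it stays there under $(R_2,R_2+d(q))$. For $\Delta<0$, it continues toward $\underline p$ under $(R_1,0)$.

*After a state-0 report.* If $\tilde\kappa=0$, then $\underline p\le\theta_1$, and the belief increases toward $\underline p$ under $(R_1,0)$. If $\tilde\kappa>0$, then $\theta_1<\underline p$, and the belief reaches $q$ in finite time. It stays there under $(R_2,R_2+d(q))$.

**Theorem 2.** Consider the equilibrium of Theorem 1.

1. Its play uses $(s,c)=(R_1,0)$ whenever the last report is 0, and $(0,R_2)$ whenever the last report is 1, if and only if $\kappa=\tilde\kappa=0$. In that case, the Bayesian estimate is the ZOH estimate and all three payoffs equal those of $\mathcal O_{\rm i}$.

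2. Let $R_1,R_2\to\infty$ along a sequence with either $\Delta\ge0$ throughout or $\Delta<0$ throughout. Suppose that the following limit $\xi\in[0,\infty]$ exists:
$$
(\xi,\xi^*)=
\begin{cases}
\bigl(\lim \frac{R_2\log R_1}{R_1},\ \log\frac1q\bigr),&\Delta\ge0,\\[4pt]
\bigl(\lim \frac{R_1\log R_2}{R_2},\ \log\frac1{1-q}\bigr),&\Delta<0 .
\end{cases}
$$
If $\xi>\xi^*$, then eventually $\kappa=\tilde\kappa=0$. If $\xi<\xi^*$, then eventually the sender with the larger budget earns strictly more than under $\mathcal O_{\rm i}$.

*Proof.* *Part 1.* The equivalence follows from the description of the play. When $\kappa=\tilde\kappa=0$, the belief is below $\underline p<q$ after a state-0 report and above $\bar p>q$ after a state-1 report. The estimate is therefore ZOH. The pair $(x,\hat x)$ is a Markov chain that corrects errors at rate $R_1$ in state 1 and at rate $R_2$ in state 0, exactly as under $\mathcal O_{\rm i}$.

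*Part 2.* We apply the test at the end of Lemma 3. In the notation of Section III-B, consider the candidate $(\bar p,0)$ as $R\to\infty$. It has $K\to1/\mu$, $a_0(\bar p-)=-m/2$, and $\log\ell(\bar p)=\log R+O(1)$.

With $c=N\mathbf 1_{\{a_0>0\}}$, parametrize $[q,\bar p]$ by
$$
t(p)=\int_p^{\bar p}\frac{dz}{z(1-z)\bigl(d(z)+R-c(z)\bigr)} .
$$
Equations (3), (8), and (13) give
$$
\frac{da_0}{dt}=1+\lambda V'+Na_0^+\ \ge\ \frac\rho\mu=Rm. \tag{18}
$$
Since $d+R-c\le2R$, we have $t(q)\ge(\log R-O(1))/(2R)$. Hence
$$
a_0(q)\ge\tfrac m2\bigl(\log R-O(1)\bigr). \tag{19}
$$
In problem (b), this gives $\Psi>0$ for large $R$. Thus $\kappa=0$ eventually when $\Delta\ge0$. This also settles the terms with $\Delta=0$, which can occur infinitely often only if $\xi=\infty$.

It remains to study problem (a), in its original form if $\Delta<0$ and in its mirrored form if $\Delta>0$. In the notation of the relevant problem,
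$$
q-\eta\sim q\rho/N. \tag{20}
$$
For $\Delta<0$, this follows from the definition of $\eta$. For $\Delta>0$, equation (14) gives, in the original notation,
$$
\tilde q-\tilde\eta=\frac{V(q)-qK}{K}=\frac{1+f(q)K}{K\bigl(R_2+(1-q)d(q)\bigr)}\sim\frac{(1-q)\rho}{R_2},
$$
which is (20) for the mirrored problem. The test $V(q)\le\eta K$ therefore reads
$$
N\bigl(qK-V(q)\bigr)\ \ge\ N(q-\eta)K=\frac{q\rho}{\mu}+o(1). \tag{21}
$$

Suppose $\xi=\lim N\log R/R$ is infinite. For the candidate with $N=0$ and large $R$, we have $a_0=Y+y_1-m$ and $y_1\le2(m+\ell Y)$ at $q$. By (19), $Y(q)\ge Cm\log R$ for a constant $C>0$. By (12), allowing $N>0$ can only increase $Y(q)$. Since $qK-V(q)=Y(q)-(1-q)m$, the left side of (21) tends to infinity and the test holds.

Suppose instead that $\xi<\infty$. Then $N=o(R)$. On $[q,\bar p]$ we have $d=O(\ell)$, so integration in the variable $\log\ell$ gives $t(q)=(1+o(1))\log R/R$. Thus $Nt(q)\to\xi$.

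Put $u=Na_0$. By (8) and (3),
$$
a_1=-\frac{1+fV'+(1-p)u^+}{Rp},\qquad V'=K+\frac uN-a_1 .
$$
These equations imply $|V'-1/\mu|+N|a_1|=o(1)(1+|u|)$, uniformly on $[q,\bar p)$. With $\tau=Nt$, equation (18) becomes
$$
\frac{du}{d\tau}=\frac\rho\mu+u^++o(1)(1+|u|),\qquad u|_{\tau=0}=-\frac{Nm}2\to0 .
$$
By Gronwall's inequality, the value of $u$ at $p=q$ tends to $(\rho/\mu)(\exp\xi-1)$. Using (3) at $q$,
$$
N\bigl(qK-V(q)\bigr)=(1-q)u+qNa_1\ \to\ (1-q)\frac\rho\mu(\exp\xi-1).
$$
So (21) eventually holds if $\exp\xi>1/(1-q)$, and eventually fails if $\exp\xi<1/(1-q)$. Mirroring replaces $q$ by $1-q$, which gives the two values of $\xi^*$.

When the test fails, either $\Delta<0$ and $\kappa>0=\tilde\kappa$, or $\Delta>0$ and $\tilde\kappa>0=\kappa$. Formula (15) equals $J_1^{\rm i}$ at $\kappa=\tilde\kappa=0$. It therefore gives $v<J_1^{\rm i}$ in the first case and $v>J_1^{\rm i}$ in the second. ∎

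In particular, for any fixed budget ratio, the payoffs (2) hold exactly once the budgets are large enough. The policies differ from those of [1] in that, on the equilibrium path, no report repeats the previous one. Silence then supports the held estimate.

## IV. Receiver Benefit from Competition

Following [1], we compare competition with a single sender that has sender 1's preferences and the total budget $R=R_1+R_2$. This sender may use any play and faces the same Bayesian receiver. Ties are broken as in Section II with budgets $(R,0)$.

**Theorem 3.** Let $G^*$ be the receiver's gain in the equilibrium of Theorem 1.

1. For all $R_1,R_2>0$, we have $G^*>0$.
2. There is $R^\circ=R^\circ(\lambda,\mu,q)$ such that, for $R>R^\circ$, the single sender has an optimal play and every optimal play has $G=0$. Hence every division of $R$ into two positive budgets strictly benefits the receiver.
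3. If $0<R<d(q)$, there is $G_0>0$ such that $G\ge G_0$ in every play that gives the single sender at least half of its supremum payoff. In contrast, $G^*\to0$ as $R_1\downarrow0$ with $R_2=R-R_1$. Hence some divisions strictly hurt the receiver.

*Proof.* *Part 1.* By Section III-D, the equilibrium play restarts at each report. In the absence of reports, the belief converges to an interior point and the rates are eventually constant and nonzero. The times between reports thus have finite means. A state-0 report is followed by a state-1 report with positive probability, so state-1 reports recur with finite mean return time. Each of them starts a period with $p>q$. The renewal-reward theorem gives $G^*>0$.

*Part 2.* Let $R>d(q)$ and $\varphi=-f(q)=q(1-q)d(q)$. Consider the play $P$ that uses $(0,R)$ for $p<q$ and $(0,d(q))$ for $p\ge q$. After a state-0 report, and until the next one, the belief climbs to $q$ in time
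$$
\tau_R=\int_0^q\frac{dp}{f(p)+Rp(1-p)}
$$
and stays there. By dominated convergence, $\tau_R\to0$ as $R\to\infty$.

Let $g\in(0,1)$ be the sender's payoff under $P$, and let $\gamma=g/(1-g)$. The event $\{x=1,\ p<q\}$ requires a transition from 0 to 1 within the last $\tau_R$ time units. Since the average belief is $\pi_1$, we get $0\le\pi_1-qg\le\lambda\tau_R$. Therefore $g\to\pi_1/q$ and $\gamma/\lambda\to1/\varphi$.

On $[0,q]$, let $V$ solve $\mathcal L_{0,R}V=\gamma$ with $V(0)=0$. Lemma 1, applied to $P$, gives $(1-g)\gamma=g\,d(q)(1-q)V(q)$. Thus $V(q)=q/\varphi$. Differentiating the equation for $V$ gives
$$
\bigl(f+Rp(1-p)\bigr)V''=\rho V'+Ra_0,\qquad V'(0)=\gamma/\lambda,\qquad a_0(0)=0 .
$$
Both $V'$ and $a_0$ increase as long as $V''>0$, so $V''>0$ throughout. Hence $a_0\ge0$ and $a_1\le K-\gamma/\lambda$ on $[0,q)$.

Extend $V$ continuously to $[q,1]$ by
$$
V'(p)=\frac{1+\varepsilon(p-q)}{-f(p)},\qquad\varepsilon=\frac{\rho}{2\varphi}.
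$$
This derivative decreases strictly from $1/\varphi$. It follows that $K:=V(1)$ is less than $1/\varphi$ and does not depend on $R$, and that $a_0,a_1\le0$ on $[q,1]$. For large $R$ we also have $K\le\gamma/\lambda$. All feasible rates then satisfy
$$
r+\mathcal L_{s,c}V\le-\varepsilon(p-q)^+ .
$$
By Lemma 1, every play satisfies $(1+\gamma)(J_1-g)+\varepsilon G\le0$. Thus $P$ is optimal, and every optimal play has $G=0$.

*Part 3.* If $R<d(q)$, there is $\delta>0$ such that $\dot p\le-\delta$ on $[q,1]$ for all feasible rates. Apply Lemma 1 to $w=(p-q)^+$ and to $w^2$. For a constant $C$ independent of the play,
$$
\mathcal L_{s,c}w\le-\delta\mathbf 1_{\{p>q\}}+sp,\qquad \mathcal L_{s,c}w^2\ge(1-q)^2sp-Cw .
$$
Together these give $G\ge\delta(1-q)^2J_1/C$. The constant rates $(R,0)$ give $J_1>0$, so the supremum payoff is positive. This proves the first claim.

Under competition, $G^*\le(1-q)v\le K/\tilde K$. Here $\Delta<0$, so $\tilde K=(\rho+R_1)/(\lambda R_1)\to\infty$ as $R_1\downarrow0$, while $K$ remains bounded. ∎

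Part 3 shows that the conclusion of [1, Theorem 2], that competition never hurts the receiver, does not extend to this game. For large budgets in a fixed ratio, the benefit is asymptotically as large as possible. By Theorem 2 and (2), $G^*$ tends to the full-information gain $(1-q)\pi_1$, while a single sender leaves a gain of exactly zero.

## V. Numerical Results

We give an example that can be computed exactly. Let $\lambda=2$, $\mu=3$, $q=0.7$, and $R_1=R_2=5$. Then $c_{\min}=5=R_1$. In the restricted game, [1, Theorems 1 and 2] give $J_1=0$ and $J_R=0.42$.

In our game $\Delta<0$, $m=1/3$, and $\eta=0.35$. The candidate $(b,\kappa)=(1,5/12)$ has $K=1/4$ and
$$
V(p)=\frac14+\frac p8-\frac{3}{8(5p-2)},\qquad 0.7\le p\le1 .
$$
It satisfies $V(0.7)=0.0875=\eta K$. Since $\tilde K=1$, Theorem 1 gives $v=1/5$, with $\theta_1=\theta_2=0.7$ and $\theta_3=\theta_4=1$. While the estimate is 0, sender 1 reports state 1. While the estimate is 1, each sender reports only the state it dislikes.

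After a state-1 report, the belief follows $p(t)=0.4+0.6e^{-5t}$ until it reaches $q$ or another report arrives, which happens at rate 5. Such a period has mean length $0.1$, and the integral of $p-q$ over it has mean $0.015$. Hence $G^*=0.15\,v=0.03$ and $J_R=0.45$. Both sender 1 and the receiver do strictly better than in the restricted game.

## VI. Conclusion

We solved the timely persuasion game between two opposing senders with public adaptive rates and a Bayesian receiver. For all positive budgets it has a four-threshold saddle point, so the order of commitment does not affect the senders' payoffs. The silence outcome of the restricted game never arises. Its intervention payoffs hold exactly for large budgets up to a logarithmic imbalance, whose asymptotic constant we determined. In the equilibrium constructed, competition helps the receiver for every positive division of a large total budget, and it can hurt when the total budget is small. Budgets shared across several sources, and rates that the receiver cannot observe, remain open.
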